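# The thermodynamic cost of transforming rather than copying information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A physical system can carry a message from its past to its future unchanged (*copying*) or systematically altered (*transformation*). Free-energy bounds assign the two the same cost. We show that in autonomous systems the costs differ without limit, and we find the law that governs the difference. Consider a stationary Markov jump process with any number of hidden states. Suppose that over a fixed interval it permutes its visible messages, moving a fraction $m$ of them, with error probability $\epsilon$. The least possible entropy production is asymptotically $4m^3/(\pi\epsilon^2)$, and a drifting Brownian particle on a ring attains it. We then classify all time-symmetric channels: their cost is zero, bounded, logarithmic or quadratic in $1/\epsilon$, with an exact coefficient in the last case. Finally, we extend the law to graded notions of similarity. This gives a sharp thermodynamic uncertainty relation for the mean absolute deviation of any current, and a quadratic improvement of the usual relation for reliable counters.

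## I. Introduction

Mutual information does not distinguish a channel that preserves a bit from one that flips it. Kolchinsky and Corominas-Murtra [1] argued that this distinction matters whenever no outside agent is available to encode and decode, and they split mutual information into a copy part and a transformation part. One of their motivating examples is a Markov chain viewed as a channel from past to future. There, copying means that the state persists and transformation means that it computes. They suggested that the two modes may rest on different mechanisms. Their thermodynamic bound, however, charges $kT$ per nat for both.

Is transformation physically harder than copying? Under external control it is not. A permutation of messages is logically reversible [2], and a time-dependent protocol with hidden states can perform it with arbitrarily little entropy production [3,4]. But the protocol is itself supplied by an outside agent, whose costs are not counted. Here we ask the question for *autonomous* systems, in which the rates are constant and every clock or controller is part of the system.

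Existing results on such systems do not settle it. Bounds based on the asymmetry of two-time statistics [5] vanish for a bit flip, which looks the same forwards and backwards. The thermodynamic uncertainty relation (TUR) [6,7] and its relatives for waiting times and symmetric counts [8,9] constrain variances. A variance can be supplied by rare failures, so these bounds leave room for a device that is almost always exactly on time and costs only of order $1/\epsilon$. Aznagulov [10] proved a positive floor on dissipation, independent of the number of hidden states, for reproducing certain time-symmetric signals. Aslyamov and Esposito [11] bounded the driving needed to retune a switch between copying and inverting an externally held input. Neither work determines the cost of a given transformation.

In this paper we determine that cost, including its leading constant. An autonomous bit flip with error probability $\epsilon$ dissipates asymptotically at least $4/(\pi\epsilon^2)$, in units of $kT$, while keeping the bit dissipates nothing. The main step is a lower bound that holds for every hidden architecture.

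Section II presents this bound and the exact cost of noiseless channels. Section III treats noisy channels. Section IV generalizes to other loss functions and derives the consequences for currents. Proofs are in the appendices.

## II. The cost of transformation

### A. Preliminaries

A *machine* is a stationary Markov jump process $Z_t$ on a finite set, together with a readout $f$ into a finite set of messages. We write $Q_{zz'}$ for the rate from $z$ to $z'$, $\mu$ for the stationary distribution, and $F_{zz'}=\mu_zQ_{zz'}$ for the fluxes. States with $\mu_z=0$ are discarded. The rates and the number of states are unrestricted.

We take the duration of one transmission as the unit of time, so the source and destination messages are
$$X=f(Z_0),\qquad Y=f(Z_1).$$
The entropy production and the pseudo-entropy production [12] per transmission are
$$\Sigma=\frac12\sum_{z\ne z'}(F_{zz'}-F_{z'z})\ln\frac{F_{zz'}}{F_{z'z}},\qquad \hat\Sigma=\sum_{z\ne z'}\frac{(F_{zz'}-F_{z'z})^2}{F_{zz'}+F_{z'z}}.$$
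The sums run over ordered pairs with $F_{zz'}+F_{z'z}>0$. Comparing terms gives $\hat\Sigma\le\Sigma$ and $\hat\Sigma\le2N$, where $N$ is the mean number of jumps.

By a *channel* we mean a joint distribution $p(x,y)=s(x)p(y|x)$ whose two marginals equal the same positive distribution $s$. Stationarity forces the marginals to be equal. For $0<\epsilon<1$, the *cost* of $p$ is
$$\mathcal C_\epsilon(p)=\inf\big\{\Sigma:\ \|\mathrm{Law}(X,Y)-p\|_{\rm TV}<\epsilon\big\},$$
where the infimum is over all machines.

We allow reducible machines, but this does not affect the cost. Adding a small multiple of $\mu_{z'}$ to each $Q_{zz'}$ makes a machine irreducible, preserves $\mu$, and does not increase $\Sigma$.

The copy information of message $x$ is defined in [1] as the binary Kullback–Leibler (KL) divergence between $p(x|x)$ and $s(x)$ if $p(x|x)>s(x)$, and as zero otherwise. Its average is $I^{\rm copy}$. The rest of the mutual information $I$ is $I^{\rm trans}$, and $\eta=I^{\rm copy}/I$ is the *copying efficiency*.

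Throughout, $m=\Pr(Y\ne X)$. The symbol $K_\delta$ denotes a finite constant that depends only on $\delta$.

### B. Predictable change requires dissipation

A message may change unpredictably at no cost, and it may stay predictably fixed at no cost. Our main result gives the price of changing it predictably.

**Theorem 1.** *Let $\delta,\epsilon>0$. In any machine in which some function of $Z_0$ equals $Y$ with probability at least $1-\epsilon$,*
$$\Sigma\ \ge\ \hat\Sigma\ \ge\ \Big(\frac4\pi-\delta\Big)\frac{m^3}{\epsilon^2}-K_\delta. \tag{1}$$

The predictor may use the whole hidden state, or just the visible message $X$. In the second case, $m$ and $\epsilon$ can be measured from pairs of observations at a single lag. Since $\hat\Sigma\le2N$, the theorem also requires about $2m^3/(\pi\epsilon^2)$ jumps, however much energy is available.

Some additive constant is necessary, because an equilibrium bit that randomizes quickly has $m\approx\epsilon\approx1/2$ and $\Sigma=0$.

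Preparing the system away from its steady state does not help over runs much longer than $1/\epsilon$.

**Corollary 1.** *Start the process from any distribution. Let $r$ be an independent exponential time with mean $T\ge1$, and define $m$ and $\epsilon$ using $(Z_r,Z_{r+1})$ in place of $(Z_0,Z_1)$. Then the expected entropy production rate at time $r$ is at least $(4/\pi-\delta)\,m^3/(\epsilon+1/T)^2-K_\delta$.*

### C. The exact cost of a noiseless channel

A channel is *noiseless* if $Y=g(X)$ for some function $g$. Because the marginals agree, $g$ is a permutation that preserves $s$.

**Theorem 2.** *For every noiseless channel and every $\delta>0$,*
$$\Big(\frac4\pi-\delta\Big)\frac{m^3}{\epsilon^2}-K_\delta\ \le\ \mathcal C_\epsilon(p)\ \le\ \frac4\pi\,\frac{m^3}{\epsilon^2}.$$
*The upper bound holds for noisy channels as well.*

The asymptotically optimal machine is built from Brownian clocks [13]. For each nontrivial cycle of $g$, write its messages on consecutive unit arcs of a ring, and let a particle drift around the ring at unit speed. A ring that produces entropy $\sigma$ has Gaussian timing jitter with mean absolute value $2/\sqrt{\pi\sigma}$. Only a fraction $m$ of the probability lies on rings, so $\Sigma=m\sigma$ and $\epsilon\approx2m/\sqrt{\pi\sigma}$. Eliminating $\sigma$ gives the cubic law. By Theorem 1, no feedback, proofreading or redundancy can improve its coefficient.

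### D. Copying efficiency

Suppose the source is uniform on $n\ge2$ messages. In a noiseless channel, a fixed message carries $\log_2n$ bits of copy information and a moved message carries $\log_2n$ bits of transformation information. Hence $\eta=1-m$, and
$$\lim_{\epsilon\to0}\epsilon^2\,\mathcal C_\epsilon(p)=\frac4\pi(1-\eta)^3.$$
The efficiency introduced in [1] therefore determines the leading cost by itself. The number of messages and the cycle lengths play no further role.

For an arbitrary machine with a uniform source, Eq. (1) relates transformation information to noise, both measured in bits (Appendix D):
$$\Sigma\ \ge\ \Big(\frac{16}\pi-\delta\Big)\frac{(I^{\rm trans}/\log_2n)^3}{H(Y|X)^2}-K_\delta. \tag{2}$$

## III. Noisy channels

Noise can make transformation much cheaper. Call $p$ *completely positive* if
$$p(x,y)=\sum_iw_i\,q_i(x)\,q_i(y)$$
for some probability distributions $w$ and $q_i$. Equivalently, $X$ and $Y$ are independent noisy copies of a common ancestor, made in the same way.

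**Proposition 1.** *Let $p$ be any channel.*

1. *$\mathcal C_\epsilon(p)=0$ for all $\epsilon$ if and only if $p$ is completely positive.*
2. *If $c=\min_xp(x|x)>0$, then $\mathcal C_\epsilon(p)\le(4/c^2)\ln(1/\epsilon)$.*
3. *If $p(x|x)=0$ and $\epsilon<s(x)$, then $\mathcal C_\epsilon(p)\ge4(s(x)-\epsilon)^2\ln(1/\epsilon)-4\ln2$.*

Thus a fixed chance of copying each message reduces the cost from quadratic to at most logarithmic.

A full classification is possible for *time-symmetric* channels, those with $p(x,y)=p(y,x)$. These are the channels whose two-time statistics show no arrow of time. The *support graph* of such a channel joins $x$ to $y$ when $p(x,y)>0$, with loops allowed. Let $m_b$ be the total source probability of its bipartite components. A component with a loop is not bipartite.

**Theorem 3.** *Let $p$ be time-symmetric, and let $\epsilon\to0$.*

1. *If $p(x|x)>0$ for every $x$, then $\mathcal C_\epsilon(p)$ is bounded. Its limit is zero exactly when $p$ is completely positive.*
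2. *If $p(x|x)=0$ for some $x$ and $m_b=0$, then $\mathcal C_\epsilon(p)=\Theta(\ln(1/\epsilon))$.*
3. *If $m_b>0$, then $\mathcal C_\epsilon(p)\sim4m_b^3/(\pi\epsilon^2)$.*

For example, consider replacing the message by a uniformly chosen different one. This has quadratic cost for two messages, but only logarithmic cost for three or more.

A binary channel is completely positive exactly when $p(0|0)\ge s(0)$. Necessity follows from Jensen's inequality. For sufficiency, such a channel is a mixture of the identity and pure noise. The same condition characterizes $I^{\rm trans}=0$, so **a binary channel is free exactly when all of its information is copy information**. For the binary symmetric channel, dissipation becomes necessary when the flip probability exceeds $1/2$, which is where the decomposition of [1] switches from copying to transformation.

For larger alphabets, noisy transformation can be free. The amino acid channel studied in [1] is an example, because it is generated by a reversible rate matrix.

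## IV. Generalization and relation to uncertainty relations

As in [1], exact agreement can be replaced by a loss function. We allow any metric of the form
$$\ell(x,y)=\sum_a\lambda_a\,|1_{S_a}(x)-1_{S_a}(y)|,\qquad\lambda_a>0, \tag{3}$$
where the $S_a$ are finitely many sets of messages. Examples include the 0-1 loss (singletons with weights $1/2$), Hamming distance between sequences, and distance on a line or a tree. Define
$$M=\mathbb E\big[\ell(X,Y)^{2/3}\big],$$
which equals $m$ for the 0-1 loss.

**Theorem 4.** *Let $\delta,\epsilon>0$. If a machine has a predictor $\hat y$ with $\mathbb E\,\ell(Y,\hat y(Z_0))\le\epsilon$, then*
$$\hat\Sigma\ \ge\ \Big(\frac4\pi-\delta\Big)\frac{M^3}{\epsilon^2}-K_\delta. \tag{4}$$
*This is sharp for every such loss and every permutation $g\neq\mathrm{id}$ that preserves $s$. Among machines with $X\sim s$ and $\mathbb E\,\ell(Y,g(X))\le\epsilon$, the infimum of $\Sigma$ is asymptotic to $4M_g^3/(\pi\epsilon^2)$ as $\epsilon\to0$, where $M_g=\sum_xs(x)\,\ell(x,g(x))^{2/3}$.*

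Advancing a counter is a transformation, so this theorem constrains currents. A *current* $J$ is the sum of antisymmetric increments $d_{zz'}=-d_{z'z}$ over the jumps in $[0,1]$.

**Corollary 2.** *For every current in a stationary finite Markov jump process and every real $j\ne0$,*
$$\Sigma\ \ge\ \Big(\frac4\pi-\delta\Big)\frac{j^2}{(\mathbb E|J-j|)^2}-K_\delta. \tag{5}$$
*If $j$ and the increments are integers, then also*
$$\Sigma\ \ge\ \Big(\frac4\pi-\delta\Big)\frac1{\Pr(J\ne j)^2}-K_\delta. \tag{6}$$
*The constant $4/\pi$ is optimal in both inequalities.*

The TUR states that $\Sigma\ge2(\mathbb EJ)^2/\mathrm{Var}\,J$ [6,7]. For Gaussian currents, Eq. (5) with $j=\mathbb EJ$ agrees with it to leading order. When the variance comes from rare events, Eq. (5) can be stronger by an arbitrarily large factor. It is to the TUR roughly what Hájek's convolution theorem [14] is to the Cramér–Rao bound.

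As an illustration, take a device meant to complete exactly one net production cycle per time window, which is off by one with small probability $\epsilon$. The TUR requires $\Sigma\gtrsim2/\epsilon$. Equation (6) gives the true requirement, $\Sigma\gtrsim4/(\pi\epsilon^2)$.

## V. Discussion

Without an outside controller, the distinction between copying and transformation has a direct thermodynamic meaning. Noiseless copying is free, and noiseless transformation has a universal cost that diverges as $\epsilon^{-2}$. Logical reversibility does not remove this cost, which is paid for making changes at predictable times.

The scope of these statements should be kept in mind. Copying here means carrying a message through time. Building an additional replica requires the work computed in [1]. The machine is read at a moment independent of its state, and a reader synchronized with it poses a different problem. The dynamics is a classical master equation, so inertial and quantum devices are not covered. Finally, we have not computed $K_\delta$, and numerical inference at moderate $\epsilon$ would require an explicit value.

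Two questions remain open. One is the growth rate of the cost for general channels that are neither time-symmetric nor noiseless. The other is the exact cost in the bounded and logarithmic classes.

## Appendix A: Proof of the lower bounds in Theorems 1 and 4

We build a current out of the machine's own predictions and apply the Cauchy–Schwarz inequality that underlies the short-time TUR [12]. The sharp constant comes from a function derived from Borell's Gaussian noise stability [15]. Differentiating such functions along a semigroup is a standard method in Gaussian isoperimetry [16].

### 1. An auxiliary function

**Lemma A.1.** *Let $0<c<1/\sqrt\pi$. There are a $C^1$ function $\Psi(u,t)$ on $[0,1]^2$, smooth for $0<u<1$, and smooth functions $\alpha,\beta\ge0$ on $[0,1]^2$ that vanish near $u=0$ and $u=1$, such that*
$$0\le\Psi\le\min(u,1-u),\qquad\partial_t\Psi\ge\alpha^2,\qquad-\partial_u^2\Psi\ge\beta^2,\qquad\int_0^1\alpha\beta\,du=c\ \text{ for all }t.$$

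*Proof.* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $0<r<1$, put $k=\sqrt{r/(1-r)}$ and
$$\Lambda(u,r)=\int_0^u\big[1-2\Phi(k\Phi^{-1}(w))\big]\,dw.$$
The integrand is decreasing, bounded by 1 in absolute value, and odd about $w=1/2$. Hence $0\le\Lambda\le\min(u,1-u)$.

Write $x=\Phi^{-1}(u)$. Using $dk/dr=(1+k^2)^2/(2k)$, we find
$$-\partial_u^2\Lambda=\frac{2k\,\varphi(kx)}{\varphi(x)},\qquad\partial_r\Lambda=\frac{1+k^2}{k}\,\varphi(kx)\varphi(x).$$
Therefore, for every $r$,
$$\int_0^1\sqrt{-\partial_u^2\Lambda\;\partial_r\Lambda}\;du=\sqrt{2(1+k^2)}\int_{\mathbb R}\varphi(kx)\varphi(x)\,dx=\frac1{\sqrt\pi}.$$

Choose $\rho>0$ with $\sqrt{(1-2\rho)/\pi}>c$, and set $\Psi(u,t)=\Lambda(u,\rho+(1-2\rho)t)$. Its first derivatives extend continuously to $[0,1]^2$, and $-\partial_u^2\Psi\,\partial_t\Psi$ is bounded. So there is a smooth compactly supported $\chi:(0,1)\to[0,1]$ for which
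$$c(t):=\int_0^1\chi^2\sqrt{-\partial_u^2\Psi\;\partial_t\Psi}\;du\ \ge\ c\qquad\text{for all }t.$$
Take $\alpha=(c/c(t))\,\chi\sqrt{\partial_t\Psi}$ and $\beta=\chi\sqrt{-\partial_u^2\Psi}$. ∎

### 2. The main estimate

For a function $h$ of the state and a function $\omega$ of a transition, write
$$\langle h\rangle=\sum_z\mu_zh(z),\qquad\mathbb F[\omega]=\sum_{z\ne z'}F_{zz'}\,\omega(z,z'),\qquad\Delta h=h(z')-h(z).$$
Then $(Qh)(z)=\sum_{z'\ne z}Q_{zz'}\Delta h$, and stationarity says that $\mathbb F[\Delta h]=0$. If $\omega$ is antisymmetric, Cauchy–Schwarz gives
$$\mathbb F[\omega]=\tfrac12\sum_{z\ne z'}(F_{zz'}-F_{z'z})\,\omega\ \le\ \sqrt{\tfrac12\hat\Sigma\;\mathbb F[\omega^2]}. \tag{A1}$$

For vectors indexed by $a$, let $|v|^2=\sum_a\lambda_a(v^a)^2$. For arrays indexed by $a$ and $t\in[0,1]$, let $(A,B)=\sum_a\lambda_a\int_0^1A_t^aB_t^a\,dt$, with norm $\|\cdot\|$. Products of vectors and arrays are taken componentwise.

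Let $u_t^a(z)\in[0,1]$ solve $\partial_tu_t^a=Qu_t^a$ for $0\le t\le1$, and define
$$e(t)=\sum_a\lambda_a\big\langle\min(u_t^a,1-u_t^a)\big\rangle.$$
Abbreviate $u=u_t^a(z)$ and $u'=u_t^a(z')$. For any $C^1$ function $\psi$, stationarity gives
$$\frac d{dt}\langle\psi(u,t)\rangle=\langle\partial_t\psi(u,t)\rangle+\mathbb F\big[\psi(u,t)+(u'-u)\,\partial_u\psi(u,t)-\psi(u',t)\big]. \tag{A2}$$
For $\psi=u(1-u)$, the last bracket equals $(u'-u)^2$. Summing over $a$ with weights $\lambda_a$ and integrating over $t$ yields
$$\mathbb F\big[\|\Delta u\|^2\big]\le e(1). \tag{A3}$$

**Lemma A.2.** *Let $v=u_1-u_0$. Suppose that $e(t)\le1$ for all $t$ and that $\mathbb F[|\Delta v|^2]\le R$. Then, for every $\delta>0$,*
$$\langle|v|^{4/3}\rangle^{3/2}\le(1+\delta)\frac{\sqrt{\pi\hat\Sigma}}2+C,$$
*where $C$ depends only on $\delta$ and $R$.*

*Proof.* Choose $0<c<1/\sqrt\pi$ and $\kappa>0$ with $(1+\kappa)/c\le(1+\delta)\sqrt\pi$. Take $\Psi,\alpha,\beta$ from Lemma A.1. Every constant $C$ below depends only on these choices and on $R$.

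Let $\alpha(z)$ and $\beta(z)$ be the arrays with components $\alpha(u_t^a(z),t)$ and $\beta(u_t^a(z),t)$. Let $\tilde\beta(z,z')$ be the array whose $(a,t)$ component is the minimum of $\beta(\cdot,t)$ between $u_t^a(z)$ and $u_t^a(z')$. Define
$$\gamma=\tilde\beta\,\Delta u,\qquad D=\tfrac12\mathbb F\big[\|\gamma\|^2\big],\qquad b(z)=\|\alpha(z)\|^2+\kappa,\qquad V(z)=\frac{v(z)\,\alpha(z)}{\sqrt{b(z)}}.$$
The array $\gamma$ is antisymmetric in $(z,z')$. Since $|v^a|\le1$, we have $\|V\|\le1$.

*Step 1: splitting the prediction error.* Apply Eq. (A2) to $\Psi$. Its last bracket is
$$\int_u^{u'}(u'-w)\big(-\partial_u^2\Psi(w,t)\big)\,dw\ \ge\ \tfrac12\tilde\beta^2(u'-u)^2.$$
Sum over $a$, integrate over $t$, and use $0\le\Psi\le\min(u,1-u)$. This gives
$$\langle b\rangle+D\le1+\kappa. \tag{A4}$$

*Step 2: an upper bound on a current.* The function $\omega=\tfrac12(V(z)+V(z'),\gamma)$ is antisymmetric and satisfies $|\omega|\le\|\gamma\|$. By Eq. (A1),
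$$\mathbb F[\omega]\le\sqrt{\hat\Sigma D}.$$

*Step 3: removing the symmetrization.* Let $\omega_0=(V(z),\beta(z)\Delta u)$. Then
$$\omega_0-\omega=\big(V(z),(\beta(z)-\tilde\beta)\Delta u\big)-\tfrac12(\Delta V,\gamma).$$
Each component of $V$ is bounded by $C$, and $|\beta(z)-\tilde\beta|\le C|\Delta u|$ componentwise. So the first term is at most $C\|\Delta u\|^2$ in absolute value.

For the second term, the map $A\mapsto A/\sqrt{\|A\|^2+\kappa}$ is $\kappa^{-1/2}$-Lipschitz, and the function $\alpha$ is bounded and Lipschitz. Hence $\|\Delta V\|\le C(|\Delta v|+\|\Delta u\|)$. Also $\|\gamma\|\le C\|\Delta u\|$. Together these give
$$|\omega_0-\omega|\le C\big(\|\Delta u\|^2+|\Delta v|^2\big).$$
By Eq. (A3) and the hypotheses,
$$\mathbb F[\omega_0]\le\sqrt{\hat\Sigma D}+C. \tag{A5}$$

*Step 4: a lower bound on the same quantity.* Since $\sum_{z'}Q_{zz'}\Delta u=\partial_tu(z)$, we have $\mathbb F[\omega_0]=\langle\xi/\sqrt b\rangle$, where
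$$\xi=\sum_a\lambda_av^a\int_0^1(\alpha\beta)(u_t^a,t)\,\partial_tu_t^a\,dt.$$
Write $\int_0^u(\alpha\beta)(w,t)\,dw=cu+W(u,t)$. The function $W$ is smooth and vanishes at $u=0$ and $u=1$ for every $t$. Therefore $|W|+|\partial_tW|\le C\min(u,1-u)$.

By the chain rule, the time integral in $\xi$ equals
$$c\,v^a+W(u_1^a,1)-W(u_0^a,0)-\int_0^1(\partial_tW)(u_t^a,t)\,dt.$$
Using $|v^a|\le1$, $b\ge\kappa$ and $e(t)\le1$, we obtain
$$\mathbb F[\omega_0]\ge c\,\big\langle|v|^2/\sqrt b\big\rangle-C. \tag{A6}$$

*Step 5: combining the estimates.* Hölder's inequality gives $\langle|v|^{4/3}\rangle^{3/2}\le\langle|v|^2/\sqrt b\rangle\,\langle b\rangle^{1/2}$. By Eqs. (A4)–(A6),
$$c\,\langle|v|^{4/3}\rangle^{3/2}\le\sqrt{\hat\Sigma D\langle b\rangle}+C\le\frac{1+\kappa}2\sqrt{\hat\Sigma}+C.$$
Dividing by $c$ proves the lemma. ∎

### 3. Conclusion of the proof

Equation (4) is unchanged when $\ell$ and $\epsilon$ are rescaled together, so assume $\epsilon=1$. Put
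$$u_t^a(z)=\Pr\big(f(Z_t)\in S_a\mid Z_0=z\big).$$
Given $Z_0$, any prediction of $1_{S_a}(Y)$ fails with probability at least $\min(u_1^a,1-u_1^a)$. Hence $e(1)\le1$. Jensen's inequality and stationarity show that $e$ is nondecreasing, so $e(t)\le1$ for all $t\le1$.

The readout may flicker very fast, so $\mathbb F[|\Delta u_0|^2]$ need not be bounded. We avoid this by working on a shifted window. Define
$$M(T)=\mathbb E\big[\ell(f(Z_0),f(Z_T))^{2/3}\big]$$
and fix $0<T<1$. By Eq. (A3) and averaging, some $t_0\in[0,1-T]$ satisfies
$$\mathbb F\big[|\Delta u_{t_0}|^2\big]+\mathbb F\big[|\Delta u_{t_0+T}|^2\big]\le\frac2{1-T}.$$
Apply Lemma A.2 to $u_{t_0+Tt}$, with rate matrix $TQ$ and $R=4/(1-T)$. For $v=u_{t_0+T}-u_{t_0}$, it gives
$$\langle|v|^{4/3}\rangle\le(1+\delta)(\pi T\hat\Sigma/4)^{1/3}+C_{\delta,T}.$$

A difference of indicators has the same square and absolute value. Splitting its conditional second moment into squared mean and variance gives
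$$\mathbb E\big[\ell(f(Z_{t_0}),f(Z_{t_0+T}))\mid Z_0\big]\le|v|^2+2\sum_{t\in\{t_0,\,t_0+T\}}\ \sum_a\lambda_au_t^a(1-u_t^a).$$
The last term has mean at most 4. The function $x^{2/3}$ is concave and subadditive, so stationarity implies
$$M(T)\le\langle|v|^{4/3}\rangle+4^{2/3}.$$

Finally, $\ell^{2/3}$ is a metric, so $M\le M(T)+M(1-T)$. Apply the preceding bounds to both terms, and choose $T$ so that $T^{1/3}+(1-T)^{1/3}\le1+\delta$. After renaming $\delta$ and restoring $\epsilon$, we have
$$M\le\Big[(1+\delta)(\pi\hat\Sigma/4)^{1/3}+C_\delta\Big]\epsilon^{2/3}. \tag{A7}$$
Cube this, use $(x+C_\delta)^3\le(1+\delta)x^3+C'_\delta$ for $x\ge0$, and rename $\delta$ again. The result is Eq. (4). Theorem 1 is the case of the 0-1 loss. ∎

**Remark A.3.** Increasing $C_\delta$ by 1 in Eq. (A7) shows that Eq. (4) also holds with $M$ replaced by any $M_0\le M+\epsilon^{2/3}$. If $\mathbb E\,\ell(Y,g(X))\le\epsilon$ and $X\sim s$, the triangle and Jensen inequalities allow $M_0=M_g$. This is the lower bound in the second part of Theorem 4.

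## Appendix B: Ring constructions

A weighted disjoint union of machines mixes their joint distributions and their entropy productions with the same weights. A machine with a single state copies its message at no cost.

Take a circle with sites at spacing $h$, and with forward and backward rates $1/(\sigma h^2)\pm1/(2h)$. The uniform distribution is stationary, and
$$\Sigma=\frac1h\ln\frac{1+\sigma h/2}{1-\sigma h/2}\longrightarrow\sigma\qquad(h\to0).$$
The positions at times 0 and 1 converge in law to $(\theta,\theta+1+G)$, where $\theta$ is uniform and $G\sim\mathcal N(0,2/\sigma)$ is independent of it. For a piecewise constant readout, the law of $(X,Y)$ converges as well. Since the cost is an infimum with a strict error constraint, we may work directly with this limit, which we call a *$\sigma$-ring*. We will use
$$\mathbb E|G|=\frac2{\sqrt{\pi\sigma}},\qquad\Pr(|G|\ge\rho)\le e^{-\rho^2\sigma/4}. \tag{B1}$$

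### 1. Proof of Theorem 2

Because its marginals agree, any channel has a cycle decomposition. Its off-diagonal part is $\sum_\Gamma w_\Gamma p_\Gamma$, where $p_\Gamma$ is uniform on the edges of a directed cycle $\Gamma$, the weights are positive, and $\sum_\Gamma w_\Gamma=m$.

Realize $p_\Gamma$ by a $\sigma$-ring with one unit arc for each message of $\Gamma$. The pair $(f(\theta),f(\theta+1))$ has law $p_\Gamma$. It differs from $(X,Y)$ with probability at most $\mathbb E|G|$. Realize the diagonal of $p$ by single states. The union has entropy production $m\sigma$ and error at most $2m/\sqrt{\pi\sigma}$. Letting $\sigma$ decrease to $4m^2/(\pi\epsilon^2)$ gives the upper bound.

Conversely, suppose a machine is within $\epsilon$ of a noiseless channel. Then $\Pr(Y\ne g(X))<\epsilon$ and $\Pr(Y\ne X)\ge m-\epsilon\ge m-\epsilon^{2/3}$. Remark A.3 gives the lower bound. ∎

### 2. Attainability in Theorem 4

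Consider a cycle $x_0,\dots,x_{k-1}$ of $g$ with $k\ge2$. Put $\ell_i=\ell(x_i,x_{i+1})$, with indices modulo $k$, and label the arc $[i,i+1)$ by $x_i$. Let $a(\theta)$ be smooth, positive and $k$-periodic. Use the rates $a/(\sigma h^2)\pm1/(2h)$, with $a$ evaluated at the midpoint of each bond and $1/h$ an integer.

The uniform distribution remains stationary. As $h\to0$, the entropy production tends to $\sigma k^{-1}\int_0^ka^{-1}$, and the position converges to the diffusion
$$d\theta=(1+a'/\sigma)\,dt+\sqrt{2a/\sigma}\,dB.$$
For $\sigma\ge1$, the Itô isometry bounds the second moment of $G_\sigma=\sqrt\sigma(\theta_1-\theta_0-1)$ uniformly in $\theta_0$. It also shows that $G_\sigma$ converges in law to $\mathcal N(0,2\int_i^{i+1}a)$ when $\sigma\to\infty$ and $\theta_0\to i$.

By the triangle inequality, $\ell(Y,g(X))$ is at most the sum of $\ell_i$ over the integers $i+1$ that lie between $\theta_0+1$ and $\theta_1$. Under the substitution $\theta_0=i-y/\sqrt\sigma$, this condition says that $y$ lies between $0$ and $G_\sigma$. Chebyshev's inequality bounds its probability by $\min(1,C/y^2)$. Periodicity and dominated convergence now give
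$$\limsup_{\sigma\to\infty}\sqrt\sigma\;\mathbb E\,\ell(Y,g(X))\le\frac2{k\sqrt\pi}\sum_{i=0}^{k-1}\ell_i\Big(\int_i^{i+1}a\Big)^{1/2}.$$

Let $a$ approximate the step function equal to $\ell_i^{-2/3}$ on arc $i$, staying between its extreme values. Combine the cycles with their source probabilities and a common $\sigma$, using single states for fixed points. Up to factors arbitrarily close to 1, the entropy production is $\sigma M_g$ and the loss is at most $2M_g/\sqrt{\pi\sigma}$. Eliminating $\sigma$ gives $4M_g^3/(\pi\epsilon^2)$. ∎

## Appendix C: Noisy channels

### 1. Proof of Proposition 1

We compare a machine with a reversible companion. The same device is used in [10, Lemma D.0], with the divergence taken in the opposite direction.

Assume $\Sigma<\infty$, and let the companion have the same $\mu$ and the fluxes $\bar F_{zz'}=\sqrt{F_{zz'}F_{z'z}}$. The KL divergence of its path law on $[0,1]$ from the original one is
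$$\sum_{z\ne z'}\Big[\bar F_{zz'}\ln\frac{\bar F_{zz'}}{F_{zz'}}-\bar F_{zz'}+F_{zz'}\Big]=\frac12\sum_{z\ne z'}\Big(\sqrt{F_{zz'}}-\sqrt{F_{z'z}}\Big)^2\le\frac\Sigma4.$$
The last step uses $(x-y)\ln(x/y)\ge4(\sqrt x-\sqrt y)^2$.

Given the companion's state at time $1/2$, its states at times 0 and 1 are independent and identically distributed. So its channel $q$ is completely positive. It has the same marginals as the machine, and data processing gives
$$D_{\rm KL}\big(q\,\|\,\mathrm{Law}(X,Y)\big)\le\Sigma/4. \tag{C1}$$

*Part 1.* If all the costs vanish, Eq. (C1) and Pinsker's inequality make $p$ a limit of completely positive distributions. These form a compact set, so $p$ belongs to it. Conversely, $q_i(x)q_i(y)$ is approached by a reversible machine that rapidly resamples its message from $q_i$. Take the union of these machines.

*Part 2.* Use the cycle decomposition of Appendix B, now with arcs of length $1+c$. When $|G|<c$, the particle moves to the next arc with probability $(1+G)/(1+c)$ and otherwise stays in its arc. Conditioned on $|G|<c$, this probability averages to $1/(1+c)$.

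Give the ring for $\Gamma$ the weight $(1+c)w_\Gamma$. The conditioned rings then reproduce the off-diagonal part of $p$ exactly. They contribute $c\,(s(x)-p(x,x))\le p(x,x)$ to each diagonal entry, and single states supply the remainder. The entropy production is at most $\sigma$, and by Eq. (B1) the error is at most $e^{-c^2\sigma/4}$.

*Part 3.* A machine within $\epsilon$ of $p$ has $\Pr(X=Y=x)<\epsilon$. By Jensen's inequality, $q(x,x)\ge(s(x)-\epsilon)^2$. The binary KL divergence between probabilities $y$ and $y'$ is at least $y\ln(1/y')-\ln2$. Applying data processing to Eq. (C1) proves the claim. ∎

### 2. Proof of Theorem 3

For an edge $e=\{x,y\}$ of the support graph, let $p_e$ be uniform on $(x,y)$ and $(y,x)$. The $p_e$ form a basis of the symmetric matrices supported on the graph, and $p$ has strictly positive coordinates in this basis. Loops are realized exactly by single states. Any $\sigma$-ring of circumference 2 has a symmetric joint law, because $-1-G\equiv1-G\pmod2$ and $G$ is symmetric.

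We use the following observation. Suppose that for each $e$ a machine has a symmetric joint law close to $p_e$, with mass at most $\zeta$ outside the graph. Let $r_e$ be the restriction of that law to the graph. If the approximations are close enough, depending only on $p$, then $p=\sum_ew_er_e$ with all $w_e>0$. Put $w=\sum_ew_e$, so that $1\le w\le1/(1-\zeta)$. The union with weights $w_e/w$ agrees with $p/w$ on the graph. Its distance from $p$ is therefore $1-1/w\le\zeta$.

*Part 1.* For each non-loop edge, use the ring with two unit arcs. All loops are present, so $\zeta=0$. One sufficiently large $\sigma$ thus works for every $\epsilon$. The claim about zero cost is Proposition 1.

*Part 2.* The lower bound is Proposition 1. For the upper bound, fix a non-loop edge $\{x,y\}$. Its component is not bipartite, so there is a walk $x_0,x_1,\dots,x_{k+1}$ with $k$ odd and
$$(x_0,x_1)=(x_k,x_{k+1})=(x,y).$$
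Let $P_i=(x_i,x_{i+1})$ for even $i$, and $P_i=(x_{i+1},x_i)$ for odd $i$. Every $P_i$ is an edge, and consecutive pairs differ in at most one coordinate. Also $P_0=(x,y)$ and $P_k=(y,x)$.

Divide $[0,1)$ into consecutive intervals $I_0,\dots,I_{k-1}$, all except $I_0$ having length $\rho\le1/k$. Define $f$ on the circle of circumference 2 by
$$P(\theta):=(f(\theta),f(\theta+1))=P_i\qquad\text{for }\theta\in I_i.$$
Because $P(1)=P_k$, at most one coordinate of $P$ changes at each breakpoint, all the way around the circle. The breakpoints are at least $\rho$ apart.

Consequently, when $|G|<\rho$, either $f(\theta)=f(\theta+G)$ or $f(\theta+1)=f(\theta+1+G)$. The pair $(X,Y)$ then equals $P(\theta+G)$ or $P(\theta)$, and so it is an edge. Hence $\zeta\le e^{-\rho^2\sigma/4}$.

The joint law is also within $k\rho+k\,\mathbb E|G|$ of $p_e$. Fix $\rho$ small enough for all edges. The observation applies for all large $\sigma$ and gives $\mathcal C_\epsilon(p)=O(\ln(1/\epsilon))$.

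*Part 3.* Label the two sides of each bipartite component $+1$ and $-1$, and label all other messages $0$. Under $p$, the label is negated without error, and it changes with probability $m_b$. Composing the readout with this labeling and applying Theorem 2 gives the lower bound.

For the upper bound, split $p$ into its bipartite part, of weight $m_b$, and the remainder. Realize the normalized bipartite part with error $(\epsilon-\epsilon^2)/m_b$ using Theorem 2. Realize the normalized remainder, if there is one, with error $\epsilon^2$ using Part 1 or Part 2. The total cost is at most
$$\frac{4m_b^3}{\pi(\epsilon-\epsilon^2)^2}+O(\ln(1/\epsilon)).\qquad∎$$

## Appendix D: Proofs of the corollaries and of Eq. (2)

**Corollary 1.** Add resets to the initial distribution at rate $1/T$. The law of $Z_r$ is stationary for the new process. Its fluxes are the original fluxes averaged over $r$, plus reset fluxes of total size at most $1/T$.

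The function $\hat\Sigma$ is convex and homogeneous of degree one in the fluxes. Its value for the new process is therefore at most the expected entropy production rate plus $2/T$. A reset occurs within one time unit with probability at most $1/T$. So the new machine has prediction error at most $\epsilon+1/T$ and change probability at least $m-1/T$. Apply Remark A.3, and absorb $2/T$ into $K_\delta$. ∎

**Equation (2).** If $p(x|x)>1/n$, the chain rule expresses the transformation information of $x$ as $1-p(x|x)$ times a KL divergence from the uniform distribution on $n-1$ messages. Otherwise it equals $\sum_yp(y|x)\log_2(np(y|x))$, in which the term $y=x$ is nonpositive. In both cases it is at most $(1-p(x|x))\log_2n$. Hence $I^{\rm trans}\le m\log_2n$.

The least error in predicting $Y$ from $X$ is at most $H(Y|X)/2$, with the entropy in bits. Indeed, a distribution whose largest probability is $w$ has entropy at least $2(1-w)$. For $w\ge1/2$ this follows from concavity of the binary entropy, and for $w\le1/2$ it follows from $H\ge-\log_2w$. Substituting both bounds into Eq. (1) and renaming $\delta$ gives Eq. (2). ∎

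**Corollary 2.** First suppose that $j$ and the increments are integers. Attach a counter $n\in\mathbb Z_k$ that increases by $d_{zz'}$ at each jump, and use it as the readout. The product of $\mu$ and the uniform distribution is stationary. By antisymmetry, each pair of opposite fluxes is split into $k$ equal pairs, so $\Sigma$ is unchanged. We have $Y=X+J$ modulo $k$, and we use the predictor $X+j$.

For Eq. (6), take the 0-1 loss and $k>|j|$. The prediction error is at most $\epsilon=\Pr(J\ne j)$, and $m\ge1-\epsilon$. Apply Remark A.3 with $M_0=1$.

For Eq. (5), take $k$ even and let $\ell$ be distance on the cycle. This has the form of Eq. (3), using the $k$ half-cycles with weights $1/2$. The prediction loss is at most $\epsilon=\mathbb E|J-j|$. For $k>2|j|$, the triangle and Jensen inequalities give $|j|^{2/3}\le M+\epsilon^{2/3}$, so Remark A.3 applies again. Rational increments and rational $j$ follow by scaling. Real values follow by approximation, since the mean number of jumps is finite.

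For optimality, take $j=1$ on finite rings approaching a $\sigma$-ring of circumference 1. If $J$ is the displacement, then $\mathbb E|J-1|\to2/\sqrt{\pi\sigma}$. If $J$ is the net number of crossings of one bond, then the limit of $\Pr(J\ne1)$ is at most $2/\sqrt{\pi\sigma}$. Letting $\sigma\to\infty$ shows that $4/\pi$ cannot be increased in either inequality. ∎
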